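\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\hat{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lc}{L_{\mathrm{clip}}}
\newcommand{\Ls}{L_{\mathrm{sq}}}

\title{Value clipping breaks on-policy convergence:\\ A per-sample perspective on the PPO critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Common implementations of Proximal Policy Optimization (PPO) clip the critic as well as the actor. Without this clip, an on-policy linear critic always converges. We determine exactly when the guarantee survives. For discount $\gamma$ and advantage-estimation parameter $\lambda$, repeated minimisation of the clipped value loss converges on every on-policy instance if and only if $\gamma(1-\lambda)=0$, that is, when the targets do not bootstrap. For every other choice, and every clip radius, the critic can diverge to infinity with zero rewards and two-step episodes. Two features suffice when $\gamma$ is close to one. Both counterexamples also apply to a fixed number of gradient epochs. The analysis rewrites the value clip as a quadratic penalty with a per-sample coefficient, and traces the failure to the dependence of that coefficient on the advantage. Once the dependence is removed, as in a hard per-state trust region, convergence holds for all $\gamma$ and $\lambda$.
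\end{abstract}

\section{Introduction}

PPO \cite{ppo} is known for the clip in its policy loss. Widely used implementations \cite{cleanrl} also clip the value loss, so that a sample stops contributing once its prediction has moved a distance $\epsilon$ towards its target. This second clip is usually presented as a safeguard for a critic that is still far from convergence \cite{shen}. The procedure it modifies has one of the basic guarantees of reinforcement learning: with on-policy data and linear features, repeated regression on $\lambda$-returns converges to the TD($\lambda$) solution \cite{tvr,nedic}. We ask whether the clipped critic keeps this guarantee.

The evidence so far is empirical. Engstrom et al.\ \cite{engstrom} list value clipping among PPO's code-level optimisations, and Andrychowicz et al.\ \cite{andry} find that it lowers performance. Theory has concentrated on the actor's clip. Huang et al.\ \cite{huang} pair it with an unclipped TD critic, D\"oring et al.\ \cite{doering} assume a critic of bounded bias, and Su et al.\ \cite{su} analyse the coupling between a clipped actor and a learned critic. The closest general result for critics is due to Asadi et al.\ \cite{asadi}. It covers strongly convex losses whose gradient is Lipschitz in the target parameter, and the clipped loss need have neither property. Clipping the TD error itself, discussed by Patterson et al.\ \cite{patterson}, is a different operation. We know of no earlier proof or counterexample for the value clip.

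We show that the guarantee is lost as soon as the targets bootstrap at all. For every $\gamma>0$, $\lambda<1$ and $\epsilon>0$, including the common values $(0.99,0.95,0.2)$, there is an on-policy instance on which the clipped critic diverges. The true value function in that instance is representable, and it is the only fixed point of the algorithm.

The starting point is an idea of Colletti and Holzinger \cite{klip}. They partition the rollout according to whether the actor's clip kills the gradient, and express that clip as a Kullback--Leibler penalty with a detached per-sample coefficient. Applied to the critic, their method shows that value clipping multiplies the expected TD update by a positive definite matrix that changes with the error. We construct instances in which these changes make the error grow, and identify penalties for which they cannot.

Section~\ref{sec:bg} defines the algorithms and Section~\ref{sec:view} derives the per-sample form. Section~\ref{sec:div} gives the counterexamples and the characterisation. Section~\ref{sec:fix} proves convergence for advantage-independent penalties. The two longer proofs are in the appendices.

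\section{Background}\label{sec:bg}

We fix a policy and study its evaluation. An \emph{instance} has a finite state space, bounded rewards and a substochastic transition matrix $P$, whose missing mass represents termination. States are sampled from a distribution $\mu>0$ with $\mu P\le\mu$. This covers both on-policy cases: the stationary distribution of a continuing task and the normalised visit counts of an episodic one. The critic is $V_\theta(s)=\ip{\phi(s)}{\theta}$, with $\E_\mu[\phi\phi^\top]$ positive definite. Throughout, $\gamma\in[0,1)$, $\lambda\in[0,1]$ and $\epsilon>0$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

\subsection{The regression objective}

A sample is a trajectory started at $s_0\sim\mu$. Its generalised advantage estimate \cite{gae} is
\[
\A=\sum_{t\ge0}(\gamma\lambda)^t\bigl(r_t+\gamma V_\theta(s_{t+1})-V_\theta(s_t)\bigr),
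\]
with rewards and values equal to zero after termination. The regression target is $V_\theta(s_0)+\A$. A step $\theta\mapsto\theta+u$ changes the prediction by $z=\ip{\phi(s_0)}{u}$, so the squared loss is
\[
\Ls(u)=\tfrac12\E(z-\A)^2 .
\]
The expected target is $\mathcal{T}V_\theta$, where $\mathcal{T}$ is affine with linear part $Q=\gamma(1-\lambda)P(I-\gamma\lambda P)^{-1}$. Jensen's inequality gives $\|P\|_\mu\le1$, and hence
\[
\|Q\|_\mu\le q:=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}<1 .
\]
Minimising $\Ls$ performs $V\leftarrow\Pi\mathcal{T}V$, where $\Pi$ is the orthogonal projection onto the feature span. This is a $q$-contraction, and its fixed point $V^*=V_{\theta^*}$ is the TD($\lambda$) solution.

\subsection{The clipped critic}

The clipped value loss is
\[
\Lc(u)=\E\,\ell(z,\A),\qquad
\ell(z,\A)=\tfrac12\max\bigl\{(z-\A)^2,\ (\mathrm{clip}(z,-\epsilon,\epsilon)-\A)^2\bigr\}.
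\]
Each outer iteration computes the advantages at $\theta_k$, chooses a step $u$, and sets $\theta_{k+1}=\theta_k+u$. An \emph{exact step} is any minimiser of $\Lc$. A \emph{$K$-epoch step} is the last iterate of gradient descent with the usual gradient-norm clipping,
\[
u_0=0,\qquad u_{i+1}=u_i-\eta\,\frac{g_i}{\max\{1,\|g_i\|\}},\qquad g_i\in\partial\Lc(u_i),\quad 0\le i<K .
\]
Expectations are exact unless a finite batch is mentioned.

\subsection{The penalised critic}

The analogue of PPO-KL adds $\tfrac12\beta\,\E z^2$ to $\Ls$. Here $z^2/2$ is the KL divergence between unit-variance Gaussians centred at the old and new predictions. For a scalar $\beta\ge0$ the update is $V\leftarrow V+(\Pi\mathcal{T}V-V)/(1+\beta)$, which is again a contraction.

\section{The per-sample view of value clipping}\label{sec:view}

\subsection{Partition of the samples}

The loss has the simpler form
\begin{equation}\label{eq:loss}
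\ell(z,\A)=\tfrac12\max\bigl\{(z-\A)^2,\ (|\A|-\epsilon)_+^2\bigr\}.
\end{equation}
If $|z|\le\epsilon$, or if $z>\epsilon>\A$, both expressions equal $\frac12(z-\A)^2$. If $z>\epsilon$ and $\A\ge\epsilon$, they agree term by term. The case $z<-\epsilon$ is symmetric. In particular $\Lc$ is convex. Following \cite{klip}, we divide the samples into the three sets of Table~\ref{tab:sets}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Set & Condition & Gradient & Coefficient $\beta$\\
\midrule
$\mathcal{I}_{\mathrm{in}}$ & $|z|\le\epsilon$ & $(z-\A)\phi$ & $0$\\
$\mathcal{I}_{\mathrm{kill}}$ & $\epsilon<z\operatorname{sign}\A<2|\A|-\epsilon$ & $0$ & $(\A-z)/z$\\
$\mathcal{I}_{\mathrm{pass}}$ & otherwise & $(z-\A)\phi$ & $0$\\
\bottomrule
\end{tabular}
\caption{Gradient of the clipped value loss away from its kinks, and the penalty coefficient that reproduces it.}
\label{tab:sets}
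\end{table}

\subsection{Gradient identity}

\begin{theorem}[Per-sample form]\label{thm:id}
Every subgradient of $\Lc$ equals the gradient of $\frac12\E[(z-\A)^2+\beta z^2]$ for a bounded, detached, per-sample coefficient $\beta\ge-\frac12$, given away from the kinks by Table~\ref{tab:sets}. Every exact step therefore solves
\begin{equation}\label{eq:precond}
\E\bigl[(1+\beta)\phi\phi^\top\bigr]\,u=\E[\A\phi].
\end{equation}
The only fixed point of the exact iteration is $\theta^*$, and it attracts all sufficiently close initial points.
\end{theorem}

\begin{proof}
Subdifferentiation commutes with expectation for finite convex integrands \cite{rw}. By \eqref{eq:loss}, a subgradient is thus $\E[w(z-\A)\phi]$, where $w=0$ on $\mathcal{I}_{\mathrm{kill}}$, $w\in[0,1]$ at its endpoints, and $w=1$ elsewhere. We need $z-\A+\beta z=w(z-\A)$.

\emph{Case $w=1$.} Take $\beta=0$.

\emph{Case $w<1$.} Take $\beta=(1-w)(\A/z-1)$. Here $\frac12<\A/z\le|\A|/\epsilon$, so $\beta$ is bounded and at least $-\frac12$.

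Setting the subgradient to zero gives \eqref{eq:precond}. Its matrix is positive definite, so $u=0$ exactly when $\E[\A\phi]=0$, that is, when $\theta=\theta^*$. Finally, $\Lc\ge\Ls$, with equality when $|z|\le\epsilon$ at every state. Near $\theta^*$ the least-squares step has this property, so it is the unique exact step and the iteration is a $q$-contraction.
\end{proof}

\subsection{Large errors}

Suppose that the rewards vanish, so that $\theta^*=0$ and $\A$ is linear in $\theta$. Define the \emph{gain}
\[
G_\theta(u)=\E\min\{\A z,\ \epsilon|\A|\}.
\]
It is concave in $u$ and positively homogeneous in $\theta$. By \eqref{eq:loss}, $\ell(0,\A)-\ell(z,\A)$ is the minimum of $\A z-z^2/2$ and a number in $[\epsilon|\A|-\epsilon^2/2,\ \epsilon|\A|]$. Hence
\begin{equation}\label{eq:gain}
\bigl|\Lc(0)-\Lc(u)-G_\theta(u)\bigr|\le\tfrac12\E\max\{z^2,\epsilon^2\}.
\end{equation}
The right side does not depend on $\theta$. Call a step $u$ \emph{$\delta$-accurate} if $G_\theta(u)\ge\sup G_\theta-\delta\|\theta\|$. The next lemma, proved in Appendix~\ref{app:transfer}, lets us treat both inner solvers at once.

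\begin{lemma}\label{lem:transfer}
Suppose that the rewards vanish and that, for some $c,C>0$ and some set $\mathcal{C}$,
\begin{equation}\label{eq:coercive}
G_\theta(u)\le\|\theta\|\,(C-c\|u\|)\qquad\text{for all }\theta\in\mathcal{C}\text{ and all }u .
\end{equation}
Fix $\delta>0$. At every sufficiently large $\theta\in\mathcal{C}$, all exact steps are $\delta$-accurate. So are all $K$-epoch steps, provided $\eta$ is small enough and $K\eta$ is large enough. The thresholds depend only on $\delta,c,C,\gamma,\lambda,\epsilon$ and $\max_s\|\phi(s)\|$.
\end{lemma}

\subsection{Interpretation}

Equation~\eqref{eq:precond} says that value clipping preconditions the expected TD update. It cannot bias the fixed point, and it cannot reverse the update. Any instability must come from the way the preconditioner varies along a trajectory.

The gain describes this variation when errors are large. Up to an additive constant it is the actor's clipped surrogate, with $1+z$ in place of the importance ratio, and it has the same hinge structure \cite{huang,klip}. A sample stops pulling once its prediction has moved far enough the right way, but it resists movement the wrong way over any distance. Both counterexamples use this asymmetry.

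\section{Divergence}\label{sec:div}

With zero rewards, multiplying all features by $\epsilon$ reduces the gain to the case $\epsilon=1$, up to a constant factor. We use this normalisation in both constructions.

\subsection{Two features}

Identify $\mathbb{R}^2$ with $\mathbb{C}$, and put $\Delta=\sqrt{1-\gamma}$ and $m=\gamma\exp(-\mathrm{i}\Delta)$. An episode draws a direction $e=\exp(\mathrm{i}\omega)$ uniformly from $N$ equally spaced angles. It then visits states with features
\[
\tfrac12e,\quad e,\quad me,\quad m^2e,\quad\dots,\quad m^He
\]
and terminates. All rewards are zero. The first state pushes $\theta$ outwards. The remaining states rotate $\theta$ and pull it inwards, and without the clip they prevail. We show that the clip kills almost all of them.

\begin{theorem}[Divergence in the plane]\label{thm:two}
For every $\lambda<1$ there is $\gamma_0<1$ with the following property. For every $\gamma\in(\gamma_0,1)$ there are $N,H$ and $R,c_0>0$ such that, from every $\theta_0$ with $\|\theta_0\|\ge R$,
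\[
\|\theta_k\|\ge\|\theta_0\|+c_0k\qquad\text{for all }k .
\]
This holds for exact steps, and for $K$-epoch steps with $\eta$ small enough and $K\eta$ large enough.
\end{theorem}

\begin{proof}
We sum the gain over an episode instead of averaging it, which changes only a constant factor. First let $\omega$ be uniform on the circle and $H=\infty$. By homogeneity and rotation invariance we may take $\theta=1$. Asymptotic notation refers to $\Delta\to0$ with $\lambda$ fixed.

\emph{The advantages.} Summing geometric series shows that the first state has $\A=\ip{e}{g_0}$ and that a later state with feature $\phi$ has $\A=\ip{\phi}{g}$, where
\[
\overline{g_0}=\frac{\gamma(1-\lambda)}{1-\gamma\lambda m}-\frac12,\qquad
\overline{g}=\frac{\gamma m-1}{1-\gamma\lambda m}.
\]
Thus $g_0\to\frac12$ and $g=\mathrm{i}\Delta/(1-\lambda)+O(\Delta^2)$. These vectors are not parallel, so every $u\ne0$ has $\A z<0$ on a set of positive measure. Compactness of the unit circle gives \eqref{eq:coercive}.

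\emph{Stationarity.} The kinks have measure zero, so the gain is differentiable. Let $u$ be a maximiser, and let $w=\mathbf{1}\{\A z<|\A|\}$ mark the samples that are not killed. Then
\begin{equation}\label{eq:stat}
\tfrac12\E\bigl[w\ip{e}{g_0}e\bigr]+W\,\bar\E\bigl[w\ip{e}{g}e\bigr]=0,
\qquad W=\sum_{t\ge0}\gamma^{2t}=\Theta(\Delta^{-2}).
\end{equation}
The first expectation is over first states. The second is over later states $\phi=\gamma^te$, with $e$ uniform and $t$ weighted by $\gamma^{2t}/W$.

\emph{Almost all later states are killed.} The inner product of \eqref{eq:stat} with $\hat g=g/|g|$ gives $\bar\E[w\ip{e}{\hat g}^2]=O(\Delta)$. Since $|\ip{e}{\hat g}|\le s$ has probability at most $s$, we have $\bar\E w\le s+O(\Delta)/s^2$ for every $s>0$. Hence $\bar\E w\to0$, and in particular $u\ne0$. Moreover $w=1$ whenever $\ip{e}{g}\ip{e}{u}<0$, an event of probability $\angle(g,u)/\pi$. It follows that $\hat u=u/|u|\to\mathrm{i}$.

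\emph{The step points outwards.} Suppose that $\operatorname{Re}u\le0$. Let $\nu=-\mathrm{i}\hat u$, so that $\nu\to1$ and $\operatorname{Im}\nu\ge0$. Use the subscripts $u,\nu$ for coordinates in the basis $(\hat u,\nu)$. Then $g_u>0$ and $g_\nu\ge-|\operatorname{Re}g|\ge-O(\Delta^2)$. Take the inner product of \eqref{eq:stat} with $\nu$. The later states with $w=1$ are of two kinds.

\emph{Case $|z|<1$.} This set is invariant under $e_\nu\mapsto-e_\nu$. On it, $\ip{e}{g}e_\nu$ therefore has the same integral as $g_\nu e_\nu^2$.

\emph{Case $|z|\ge1$.} Here $(g_ue_u+g_\nu e_\nu)e_u<0$. This forces $\ip{e}{g}=\alpha g_\nu e_\nu$ for some $\alpha\in(0,1)$, so $\ip{e}{g}e_\nu\ge\min\{g_\nu,0\}$.

The second term of \eqref{eq:stat} thus contributes at least $-W\cdot O(\Delta^2)\,\bar\E w=-o(1)$. The first contributes
\[
\tfrac14\E[w\cos^2\omega]+o(1)\ \ge\ \tfrac14\E\bigl[\cos^2\omega\,\mathbf{1}\{\cos\omega\sin\omega<0\}\bigr]-o(1)=\tfrac1{16}-o(1).
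\]
This is a contradiction for small $\Delta$. Every maximiser therefore has $\operatorname{Re}u>0$.

\emph{A finite instance.} Fix such a $\gamma$. By \eqref{eq:coercive} and continuity, there are $\delta,c_0>0$ such that every $2\delta$-accurate step satisfies $\ip{u}{\theta}\ge c_0\|\theta\|$. Discretising $\omega$ and truncating the episode changes the gain by at most
\[
O(N^{-1}+H\gamma^H)\,\|\theta\|\,(1+\|u\|),
\]
with constants now depending on $\gamma$. Indeed, the $t$-th summand is Lipschitz in $\omega$ with constant $O(\gamma^t)\|\theta\|(1+\|u\|)$, and truncation changes each remaining advantage by $O(\gamma^H)\|\theta\|$. For large $N$ and $H$ the finite instance therefore satisfies \eqref{eq:coercive}, and its $\delta$-accurate steps are $2\delta$-accurate for the limit. Lemma~\ref{lem:transfer} now gives $\|\theta+u\|\ge\|\theta\|+c_0$ for all large $\theta$.
\end{proof}

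The divergence persists under sampling. Suppose each $K$-epoch step uses a fresh finite batch of episodes. When the empirical frequencies are close enough to uniform, the last paragraph of the proof applies to the empirical gain, and $\|\theta\|$ grows by $c_0$. Otherwise it falls by at most $K\eta$. For a large fixed batch size, $\|\theta_k\|$ thus dominates a random walk with positive drift for as long as it exceeds $R$. The probability of divergence tends to one as $\|\theta_0\|\to\infty$.

\subsection{Every bootstrapped target}

Theorem~\ref{thm:two} leaves open that a small discount, or a $\lambda$ close to one, makes the clip safe. Neither does.

\begin{theorem}[Characterisation]\label{thm:main}
Fix $\gamma$, $\lambda$ and $\epsilon$.
\begin{enumerate}
\item[(a)] If $\gamma(1-\lambda)=0$, exact steps converge to $\theta^*$ on every instance and from every initial point.
\item[(b)] If $\gamma(1-\lambda)>0$, there is an instance with zero rewards and two-step episodes, and a nonempty open set of initial points, from which $\|\theta_k\|\to\infty$. This holds for every choice of exact steps, and for $K$-epoch steps with $\eta$ small enough and $K\eta$ large enough.
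\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Case $\gamma(1-\lambda)=0$.} Here $Q=0$, so $\Ls(u)=\frac12\|V_{\theta+u}-V^*\|_\mu^2$ plus a term independent of $u$. Let $\alpha=\min\{1,\epsilon/\|V_\theta-V^*\|_\infty\}$ and $u'=\alpha(\theta^*-\theta)$. An exact step $u$ satisfies
\[
\Ls(u)\le\Lc(u)\le\Lc(u')=\Ls(u').
\]
Hence $\|V_{\theta+u}-V^*\|_\mu\le(1-\alpha)\|V_\theta-V^*\|_\mu$. The iterates are bounded, so $\alpha$ stays bounded away from zero and the error tends to zero.

\emph{Case $\gamma(1-\lambda)>0$.} Appendix~\ref{app:main} gives the construction and its analysis.
\end{proof}

The construction has the following outline. Two clipped samples that pull in opposite directions can hold a coordinate almost still, so the coordinate remembers the largest target it has seen. We arrange for one block of coordinates to rise one at a time, while a second block records the peaks of a linear image of the first. The linear map has spectral norm $O(1/\log n)$, where $n$ is the block size. An arbitrarily small amount of bootstrapping can therefore implement it. Yet each of its outputs peaks at eight times the rise of the input, because different outputs peak at different times. Three further coordinates feed the recorded peaks back and restart the process at a larger scale.

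The logarithmic gap between the Hilbert kernel and its triangular truncation is classical \cite{kp}, as is the fact that asynchronous updates can destabilise a convergent linear iteration \cite{cm}. The work here is to make the fixed PPO loss generate such a schedule by itself.

\section{Penalties that preserve convergence}\label{sec:fix}

The coefficient in Table~\ref{tab:sets} depends on both $z$ and $\A$. We now keep the dependence on the step and remove the dependence on the advantage. Let $\Omega\ge0$ be a closed convex function on the feature span, possibly taking the value $+\infty$. Assume that $\Omega(0)=0$ and that $\Omega$ is finite near $0$ and differentiable at $0$. Examples are the scalar penalty, any fixed positive multiple of $\E(|z|-\epsilon)_+$, and the hard constraint $\max_s|z(s)|\le\epsilon$.

\begin{theorem}[Advantage-independent penalties]\label{thm:fix}
If each step minimises $\Ls(u)+\Omega(V_u)$, then $\theta_k\to\theta^*$ on every instance, for all $\gamma$ and $\lambda$ and from every initial point.
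\end{theorem}

\begin{proof}
Work in the feature span with the inner product of $L^2(\mu)$. Let $g_k=\Pi\mathcal{T}V_{\theta_k}-V_{\theta_k}$ and $z_k=V_{\theta_{k+1}}-V_{\theta_k}$, and define
\[
\Psi(g)=\max_z\ \bigl\{\ip{g}{z}_\mu-\tfrac12\|z\|_\mu^2-\Omega(z)\bigr\}\ \ge0 .
\]
The maximiser at $g_k$ is $z_k$. As the conjugate of a $1$-strongly convex function, $\Psi$ is $1$-smooth, with $\nabla\Psi(g_k)=z_k$. Since $g_{k+1}=g_k-(I-\Pi Q)z_k$,
\begin{align*}
\Psi(g_{k+1})-\Psi(g_k)
&\le-\ip{z_k}{(I-\Pi Q)z_k}_\mu+\tfrac12\|(I-\Pi Q)z_k\|_\mu^2\\
&=-\tfrac12\|z_k\|_\mu^2+\tfrac12\|\Pi Qz_k\|_\mu^2
\ \le\ -\tfrac12(1-q^2)\|z_k\|_\mu^2 .
\end{align*}
Hence $z_k\to0$. Optimality gives $g_k-z_k\in\partial\Omega(z_k)$, and these subgradients tend to $\nabla\Omega(0)=0$. Thus $g_k\to0$, and $\|V_{\theta_k}-V^*\|_\mu\le\|g_k\|_\mu/(1-q)\to0$.
\end{proof}

The potential $\Psi$ is modelled on regularised gap functions \cite{fukushima} and on dual-space preconditioning \cite{maddison}.

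\section{Discussion}

The value clip resembles the hard constraint $|z|\le\epsilon$, and for a tabular critic the resemblance is exact. Each $\ell(\cdot,\A)$ is nondecreasing above $\epsilon$ and nonincreasing below $-\epsilon$. The exact step of smallest norm is then the constrained step, which converges by Theorem~\ref{thm:fix}. With shared features the two methods separate. The hard constraint always converges, whereas the clip can diverge for every bootstrapped target.

The failure occurs when the error is large compared with $\epsilon$, which is the regime the clip is meant to protect. It does not require a large initial parameter. Give either counterexample the rewards $r_t=V_{\theta^\circ}(s_t)-\gamma V_{\theta^\circ}(s_{t+1})$. The true value function is then $V_{\theta^\circ}$, and $\theta_k-\theta^\circ$ follows the zero-reward dynamics. For a suitable $\theta^\circ$ the critic diverges from $\theta_0=0$.

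\section{Future work}

\paragraph{Dimension.} The instance of Theorem~\ref{thm:main}(b) has dimension exponential in a power of $1/(\gamma(1-\lambda))$, and we have not computed $\gamma_0$ in Theorem~\ref{thm:two}. The smallest dimension that allows divergence at a given $(\gamma,\lambda)$ remains open. Our results concern the worst case and do not say how often the failure occurs on benchmarks.

\paragraph{Other optimisers and a moving policy.} The counterexamples apply to any inner solver whose steps are $\delta$-accurate for small enough $\delta$. We have not verified this for minibatch Adam, nor studied how an actor trained on the resulting advantages responds.

\appendix

\section{From the loss to the gain: proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

Let $D=(C+2)/c$. For large $\|\theta\|$, \eqref{eq:gain} and \eqref{eq:coercive} give $\Lc(u)\ge\Lc(0)+\|\theta\|$ on the sphere $\|u\|=D$, and by convexity also outside it. Fix a minimiser $u^*$ and put
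\[
\Gamma(u)=\bigl(\Lc(u)-\Lc(u^*)\bigr)/\|\theta\|,\qquad \tau=\min\{\delta,1\}/3 .
\]
Every $u$ with $\Gamma(u)\le2\tau$ lies in the ball of radius $D$, and so do the maximisers of $G_\theta$. By \eqref{eq:gain}, every such $u$ is $\delta$-accurate once $\|\theta\|$ is large. This covers exact steps.

For $K$-epoch steps, note that on the ball of radius $3D+1$ the subgradients of $\Lc$ have norm at most $M\|\theta\|$, with $M$ independent of $\theta$. Take $\eta\le\min\{1,\tau/M\}$ and suppose that $\|u_i-u^*\|\le2D+1$, as holds for $i=0$.

\emph{Case $\Gamma(u_i)\le\tau$.} Then $\|u_i\|\le D$, so $\|u_{i+1}-u^*\|\le2D+1$.

\emph{Case $\Gamma(u_i)>\tau$.} Convexity gives $\ip{g_i}{u_i-u^*}\ge\tau\|\theta\|$. Hence $\|g_i\|\ge1$ for large $\|\theta\|$, and
\[
\|u_{i+1}-u^*\|^2\le\|u_i-u^*\|^2-2\eta\tau/M+\eta^2\le\|u_i-u^*\|^2-\eta\tau/M .
\]

The iterates therefore stay within $2D+1$ of $u^*$, and at most $J=M(2D+1)^2/(\eta\tau)$ consecutive iterates have $\Gamma>\tau$. Let $K\ge J$, and let $i\le K$ be the last index with $\Gamma(u_i)\le\tau$. For $i\le l<K$, convexity gives $\ip{g_l}{u_l-u_i}\ge0$. Thus $\|u_K-u_i\|^2\le J\eta^2$ and
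\[
\Gamma(u_K)\le\tau+M(2D+1)\sqrt{M\eta/\tau},
\]
which is at most $2\tau$ for small $\eta$. \qed

\section{Divergence with two-step episodes: proof of Theorem~\ref{thm:main}(b)}\label{app:main}

\subsection{Constants and coordinates}

Put $\kappa=\gamma(1-\lambda)$ and $\rho=\kappa^2/4$. Choose positive $\xi,\rho_S,\zeta$ so that $\xi/\rho$, $\rho_S/\xi$ and $\zeta/(\xi\rho_S)$ are sufficiently small absolute constants. Set $a=\kappa\zeta/16$ and $\Lambda=4/a$. In this appendix $O(\cdot)$ hides only absolute constants.

With $h_n=\sum_{r=1}^n1/r$, define $B\in\mathbb{R}^{n\times3n}$ by
\[
B_{li}=\frac{8}{h_n\,(n+l-i)}\quad\text{if }1\le|n+l-i|\le n,\qquad B_{li}=0\quad\text{otherwise.}
\]
In row $B_l$, the entries before column $n+l$ are nonnegative and sum to $8$. Those after it are nonpositive and sum to $-8$. The matrix is a submatrix of a convolution operator whose symbol has modulus $(16/h_n)|\sum_{r\le n}\sin(r\omega)/r|$. These sine sums are bounded uniformly in $n$ and $\omega$ \cite{zygmund}, so we can fix $n$ with spectral norm $\|B\|\le a^5$.

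The parameter is $\theta=(X_1,\dots,X_n,U,T,S,Y_1,\dots,Y_{3n})$. Each coordinate $j$ has a \emph{drive} $f_j$, which is a linear function of $\theta$, together with a \emph{mass} $m_j$ and a \emph{speed} $v_j$:
\begin{center}
\begin{tabular}{llll}
\toprule
Coordinate & Drive & Mass & Speed\\
\midrule
$X_l$ & $\ip{B_l}{Y}$ & $1/n$ & $1$\\
$U$ & $\frac1n\sum_lX_l$ & $a^2$ & $\Lambda^{-3n-1}$\\
$T$ & $2U$ & $a^4$ & $\Lambda^{-3n-2}$\\
$S$ & $U-T$ & $a^6$ & $1$\\
$Y_i$ & $U-S$ & $a^8/n$ & $\Lambda^{-i}$\\
\bottomrule
\end{tabular}
\end{center}
Let $v_0=\Lambda^{-3n-3}$, and let $\rho_j=\rho$ for $j\ne S$. Let $\mathcal{C}$ be the cone on which every coordinate other than $S$ is at least $\|\theta\|_\infty/200$.

\subsection{The episodes}

An episode $(\phi,\phi')$ of \emph{weight} $p$ and \emph{radius} $t$ consists of two new states with features $\phi/t$ and $\phi'/t$. It is drawn with probability proportional to $pt^2$, and its rewards are zero. Up to a factor common to all episodes, it adds to the gain
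\[
p\min\{A\ip{\phi}{u},\,t|A|\}+p\min\{A'\ip{\phi'}{u},\,t|A'|\},
\qquad A=\ip{\kappa\phi'-\phi}{\theta},\quad A'=-\ip{\phi'}{\theta}.
\]
Write $e_j$ for the coordinate vectors. The instance has three kinds of episodes.
\begin{enumerate}
\item \emph{Holding episodes.} For each $j$, choose $c_j\in(0,\kappa/2]$ with $c_j(\kappa-c_j)=\rho_j$. Include $(c_je_j,e_j)$ with weight $m_j$ and radius $c_jv_0$.
\item \emph{Driving episodes.} For each $j$ outside the block $X$ and each term $b\,\theta_{j'}$ of $f_j$, include $(ae_j,\operatorname{sign}(b)e_{j'})$ with weight $m_j|b|/(a\kappa)$ and radius $av_j$.
\item \emph{Kernel episodes.} For each $l$, include $(ae_{X_l},B_l)$. For each row $C_i$ of $(a^{10}I-B^\top B)^{1/2}$, include $(C_i,0)$. The vectors $B_l$ and $C_i$ are placed on the block $Y$. All these episodes have weight $1/(na\kappa)$ and radius $a$.
\end{enumerate}
The holding episodes ensure that the features span the parameter space.

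\subsection{One step}

\begin{lemma}\label{lem:law}
The gain satisfies \eqref{eq:coercive} on $\mathcal{C}$. There is $\delta>0$ such that every $\delta$-accurate step at a nonzero $\theta\in\mathcal{C}$ has $|u_j|\le2v_j$ for all $j$. Moreover, if $\theta_j\ge0$, then
\begin{enumerate}
\item[(i)] $f_j\ge\theta_j+\zeta\|\theta\|_\infty$ implies $u_j\ge v_j/2$;
\item[(ii)] $f_j\le\theta_j-\zeta\|\theta\|_\infty$ implies $u_j\le2v_0$;
\item[(iii)] $f_j\ge-\rho_j\theta_j+\zeta\|\theta\|_\infty$ implies $u_j\ge-2v_0$;
\item[(iv)] $f_j\le-\rho_j\theta_j-\zeta\|\theta\|_\infty$ implies $u_j\le-v_j/2$.
\end{enumerate}
If $\theta_j\le0$, the same statements hold with $\theta_j,f_j,u_j$ negated.
\end{lemma}

\begin{proof}
For the states with features $B_l$ or $C_i$, replace the minimum by its first argument. This gives a function $\tilde G\ge G_\theta$. On the box $|u_j|\le2v_j$ we have $\|u_Y\|\le4/\Lambda=a$, and these features have norm at most one. Hence $\tilde G=G_\theta$ on the box. The replaced terms sum to $-a^{10}\ip{Y}{u_Y}/(na\kappa)$, so $\tilde G$ separates as $\sum_jm_jG_j(u_j)$.

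Each $G_j(x)$ is a sum of terms $\min\{Fx,\,r|F|\}$, with a \emph{force} $F$ and a \emph{range} $r\in(0,\infty]$. Such a term has slope $F$, except that its slope is zero once $x$ has gone beyond $r$ in the direction of $F$. The terms are as follows.
\begin{itemize}
\item The holding episode gives the forces $\rho_j\theta_j$ and $-\theta_j$, both of range at most $v_0$.
\item First states of driving episodes give forces $b\,\theta_{j'}-(a|b|/\kappa)\theta_j$ of range $v_j$. For $j=X_l$ there is instead the single force $f_j-(a/\kappa)\theta_j$, also of range $v_j$.
\item All remaining forces are negative multiples of $\theta_j$. Their coefficients have total magnitude $a/\kappa$ for each of $X_l$, $T$ and $Y_i$, $3a/\kappa$ for $S$, and $(2a+a^3+3a^5)/\kappa$ for $U$.
\end{itemize}
The coefficients of $\theta_j$ in the last two items have total magnitude at most $8a/\kappa=\zeta/2$. Suppose that $\theta_j\ge0$; the other sign is symmetric.

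\emph{Case $v_0<x<v_j$.} The slope of $G_j$ is within $\zeta\theta_j/2$ of $f_j-\theta_j$.

\emph{Case $-v_j<x<-v_0$.} The slope is within $\zeta\theta_j/2$ of $f_j+\rho_j\theta_j$.

\emph{Case $|x|>v_j$.} For $j\ne S$, the slope is at most $-\theta_j$ when $x>v_j$ and at least $\rho\theta_j/2$ when $x<-v_j$. For $j=S$, of either sign, one of the two driving terms opposes the motion. Since $\rho_S\ge\zeta/2$, the slope is at most $-T$ when $x>v_S$ and at least $U$ when $x<-v_S$.

On $\mathcal{C}$, the slopes in the last case have magnitude at least $\rho\|\theta\|_\infty/400$. This proves \eqref{eq:coercive} and shows that $\tilde G$ is maximised inside the box. Thus $\max\tilde G=\max G_\theta$, and a $\delta$-accurate step nearly maximises every $G_j$. By concavity and the three cases, violating any conclusion of the lemma would lose at least $\min\{\zeta/2,\rho/400\}\,m_jv_0\|\theta\|_\infty$ in $\tilde G$. This is impossible for small enough $\delta$.
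\end{proof}

\subsection{One cycle}

Call $\theta$ \emph{ready at level $y$} if
\[
|U-y|,\ |T-y|,\ |Y_i-y|,\ |S|\le\xi y\qquad\text{and}\qquad 3y\le X_l\le10y\qquad\text{for all }i,l .
\]

\begin{lemma}\label{lem:cycle}
Let $\theta$ be ready at level $y\ge1/\zeta$, and let $y'=\frac1n\sum_lX_l\in[3y,10y]$. Suppose that every step taken from a point of $\mathcal{C}$ of norm at least $y/2$ is $\delta$-accurate. Then after finitely many steps the parameter is ready at level $y'$, and its norm stays at least $y/2$ in between.
\end{lemma}

\begin{proof}
Let $\tau_j=\lceil400y/v_j\rceil$. The cycle has four phases and lasts fewer than $\tau_T$ steps. We use two standing bounds:
\begin{itemize}
\item $|S|\le100y$, and all other coordinates lie in $[y/2,100y]$;
\item during the first three phases, $|f_{X_l}|\le\rho y$ for all $l$.
\end{itemize}
Both hold initially. Each estimate below uses them only at earlier times, and together the estimates imply them at the current time. They therefore hold throughout by induction.

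Under the standing bounds, Lemma~\ref{lem:law} applies with $\zeta\|\theta\|_\infty\le100\zeta y$. Three kinds of movement are $O(\zeta y)$: a single step, the total of all movements of size at most $2v_0$ per step, and the movement over $3\tau_j$ steps of any coordinate slower than $j$. This gives three rules, valid on any time interval within the cycle.

\emph{Cap.} If $b\ge0$, $\theta_j\le b$ initially and $f_j\le b$ throughout, then $\theta_j\le b+O(\zeta y)$ throughout. Indeed, (ii) applies whenever $\theta_j\ge b+100\zeta y$. The mirrored rule gives lower bounds when $b\le0$.

\emph{Hold.} While $\theta_j\ge0$ and $f_j\ge-\rho_j\theta_j+100\zeta y$, the coordinate falls by at most $O(\zeta y)$, by (iii). This always applies to $U$ and $T$.

\emph{Rise.} If $\xi y\le b\le90y$ and $f_j\ge b$ for at least $\tau_j$ consecutive steps, then $\theta_j\ge b-O(\zeta y)$ at the end. Indeed, $\theta_j$ rises by at least $v_j/2$ whenever $\theta_j\le b-100\zeta y$. For $\theta_j\ge0$ this is (i). Only $S$ can be negative, and then the mirror of (iv) applies because $100(\rho_S+\zeta)\le\xi$.

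\medskip
\emph{Phase 1: $U$ rises and $S$ follows.} This phase lasts $\tau_U$ steps. By the second standing bound, (ii) and (iii), each $X_l$ moves by only $O(\zeta y)$ in the first three phases. Hence $f_U=y'+O(\zeta y)$. By the three rules, $U$ is nondecreasing up to $O(\zeta y)$ and ends the phase at $y'+O(\zeta y)$. The slower coordinate $T$ stays at $y+O(\xi y)$.

At every time in this phase,
\[
S=U-y+O(\xi y).
\]
The upper bound follows from Cap, because $f_S=U-y+O(\xi y)$ is nearly nondecreasing. Mirrored Cap gives $S\ge-O(\xi y)$, which proves the lower bound unless $U-y$ exceeds a large multiple of $\xi y$. In that case more than $\tau_S$ steps have passed, and $f_S$ varied by $O(\zeta y)$ over the last $\tau_S$ of them. Rise then gives the lower bound.

Consequently $f_{Y_i}=y+O(\xi y)$, and Cap and Hold give $Y_i=y+O(\xi y)$. The rows of $B$ have sum zero and absolute sum $16$, so $f_{X_l}=O(\xi y)$. This maintains the second standing bound.

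\medskip
\emph{Phase 2: $T$ rises until $S$ is released.} Let $s=y'-y+O(\xi y)$ be the value of $S$ at the start of the phase. The phase ends at the first time when $S\le s-\xi y$. Throughout, $U=y'+O(\zeta y)$. By (i), $T$ rises by at least $v_T/2$ per step while $T\le y'+y$. Thus $f_S$ is nonincreasing up to $O(\zeta y)$, and Cap gives $S\le s+O(\xi y)\le10y$. Hence $f_{Y_i}=y+O(\xi y)$, and the estimates for $Y$ and $f_{X_l}$ from Phase 1 persist.

Once $T\ge y'+11\rho_Sy$, statement (iv) lowers $S$ by at least $\frac12$ per step, and the phase ends within $\tau_S$ more steps. It therefore lasts at most $30y/v_T$ steps and ends with $T\le y'+O(\rho_Sy)$.

By Hold, the phase cannot end before some step has $f_S<-\rho_SS+100\zeta y$. At the first such step $S\ge s-O(\zeta y)$. Since $f_S$ is nearly nonincreasing, the phase ends with
\begin{equation}\label{eq:release}
-O(\rho_Sy)\le f_S\le-\rho_Ss+O(\zeta y),\qquad U,T=y'+O(\rho_Sy).
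\end{equation}
The remaining phases last at most $3\tau_{Y_{3n}}$ steps, during which $U$ and $T$ move by $O(\zeta y)$. So \eqref{eq:release} holds until the end of the cycle.

\medskip
\emph{Phase 3: $S$ falls.} This phase lasts $\tau_S$ steps. While $0\le S\le s-\xi y$, \eqref{eq:release} gives
\[
f_S+\rho_SS\le-\rho_S\xi y+O(\zeta y)\le-100\zeta y .
\]
By (iv), $S$ falls by at least $\frac12$ per step until it is negative, which happens within the phase. From then on, Cap and its mirror keep $S=O(\rho_Sy)$. Each $Y_i$ is slower than $S$, so it is still $y+O(\xi y)$ throughout this phase.

\medskip
\emph{Phase 4: $Y$ rises one coordinate at a time.} This phase lasts $2\tau_{Y_{3n}}$ steps, counted by $t$. Now $f_{Y_i}=y'+O(\rho_Sy)$. The three rules and the speed bounds give, up to errors of $O(\xi y)$,
\[
y\le Y_i\le y'\ \text{ always},\qquad
Y_i=y'\ \text{ for }t\ge\tau_{Y_i},\qquad
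Y_i=y\ \text{ for }i\ge2,\ t\le2\tau_{Y_{i-1}} .
\]
At every time, $Y$ is therefore within $O(\xi y)$, in the maximum norm, of a nonincreasing vector with entries in $[y,y']$. The sign pattern of $B$ gives
\[
-O(\xi y)\le f_{X_l}\le8(y'-y)+O(\xi y).
\]
Since $\xi/\rho$ is small, Hold applies to $X_l$ throughout. Since $8(y'-y)\ge16y$ exceeds its initial value, Cap bounds $X_l$ by $8(y'-y)+O(\xi y)$.

For $\tau_{Y_{n+l}}\le t\le2\tau_{Y_{n+l}}$, the first $n+l$ coordinates of $Y$ are near $y'$ and the rest are near $y$. On this window $f_{X_l}=8(y'-y)+O(\xi y)$. The window is longer than $\tau_{X_l}$, so Rise applies. The cycle thus ends with
\[
X_l=8(y'-y)+O(\xi y),\qquad U,T,Y_i=y'+O(\rho_Sy),\qquad S=O(\rho_Sy).
\]
Here $8(y'-y)/y'\in[16/3,\,36/5]$ and $\rho_S/\xi$ is small, so the parameter is ready at level $y'$. In all four phases $|S|\le10y$, and the other coordinates stayed in $[y-O(\xi y),\,72y+O(\xi y)]$. This maintains the first standing bound.
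\end{proof}

\subsection{Conclusion}

Take $\delta$ from Lemma~\ref{lem:law}. By Lemma~\ref{lem:transfer}, exact steps are $\delta$-accurate at all sufficiently large points of $\mathcal{C}$, and so are $K$-epoch steps with $\eta$ small and $K\eta$ large. Choose a large level $y$. The points that are ready at level $y$ contain a nonempty open set, and from any of them Lemma~\ref{lem:cycle} applies indefinitely. Each cycle at least triples the level, and the norm never falls below half the current level. Hence $\|\theta_k\|\to\infty$. \qed

\end{document}
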